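# TRANSLATION INVARIANT EXTREMAL PROBLEMS WITH A PRESCRIBED SOLUTION: HOW MANY COPIES ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

We study the least $n$ for which a given law on $\mathbb R^d$ is the only minimizer, at fixed mean and finite variance, of $E[h(X_1,\dots,X_n)]$ for some continuous translation invariant $h$ of at most quadratic growth. Mattner showed that two copies fail for the normal law. Three copies suffice whenever the zero set of the characteristic function has empty interior. If the law has full support and a zero-free characteristic function, then two copies fail, and so do three with subquadratic $h$. For $n\ge4$, a suitable $h$ exists exactly when the differences of $n$ copies determine the law. An integral test decides whether a tail bound forces $n\le3$ or permits each of the values $4,5,\dots,\infty$.

*AMS subject classifications.* Primary 60E15; Secondary 60E10, 62E10.

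*Key words and phrases.* Expectation inequalities, inverse extremal problems, normal distribution, three-body energy, triple correlation.

## 1. Introduction

Mattner (1993, Example 5) asks which distributions can be singled out by extremizing the expectation of a function of independent copies. His Theorem 4 exhibits an obstruction: no functional $E[u(X-Y)]$ with $|u(x)|\le A(1+x^2)$ has $N(0,1)$ as its only extremizer among the laws with mean zero and variance one. This article determines how far that obstruction extends when more copies are admitted.

Let $X,Y,Z,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with common law $\nu$. For $0<v<\infty$, let $\mathcal P_v$ consist of the laws satisfying

$$E[X]=0,\qquad E[|X|^2]=v. \tag{1}$$

An *$n$-kernel* is a continuous function $h:(\mathbb R^d)^n\to\mathbb R$ that is unchanged by a common translation of its arguments and satisfies

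$$\|h\|:=\sup\frac{|h(x_1,\dots,x_n)|}{1+|x_1|^2+\dots+|x_n|^2}<\infty .$$

Put $I_h(\nu):=E[h(X_1,\dots,X_n)]$. Neither symmetrizing $h$ nor adding unused arguments changes $I_h$. We say that $h$ *characterizes* $\mu\in\mathcal P_v$ if $\mu$ is the only minimizer of $I_h$ on $\mathcal P_v$. The *order* of $\mu$ is the least $n$ for which some $n$-kernel characterizes it, and is $\infty$ if there is none.

Our main result, Theorem 1, gives order at most three under a condition on the zeros of the characteristic function. It covers every law with an exponentially bounded tail. Theorems 3 and 4 show that the number three, the quadratic growth and the condition on the zeros are each optimal. Theorem 2 describes the laws of order at most $n$ for every $n\ge4$, and Theorem 5 identifies the tail bounds that force order at most three.

The starting point is that, under (1), a third copy can take the place of the origin. Indeed, the conditional expectation of $(X-Z)\cdot(Y-Z)$ given $X$ and $Y$ is $X\cdot Y+v$. For the normal law this leads to an explicit inequality.

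**EXAMPLE 1** If $E[X]=0$ and $E[|X|^2]=d$, then

$$2\,E\big[|X-Z|^2e^{-|X-Y|^2/2}\big]\ \ge\ 5\,E\big[|X-Y|^2e^{-|X-Y|^2/2}\big], \tag{2}$$

with equality if and only if $X\sim N(0,I_d)$.

The proof, in Section 3, identifies the deficit with twice a squared kernel Stein discrepancy in the sense of Liu, Lee and Jordan (2016) and Chwialkowski, Strathmann and Gretton (2016). Their kernels have two arguments but are not translation invariant. The underlying differential equation for characteristic functions is also used by Ebner, Henze and Strieder (2020).

The other closely related work concerns higher order correlations. Let $\Delta_n(\nu)$ be the law of $(X_2-X_1,\dots,X_n-X_1)$. Call $\mu$ *$n$-determined* if $\Delta_n(\nu)=\Delta_n(\mu)$ holds only for translates $\nu$ of $\mu$. Yellott and Iverson (1992) and Jaming and Kolountzakis (2003) give conditions under which a density is 3-determined, as well as counterexamples based on gaps in the spectrum. We borrow that type of counterexample, and also the recursion over frequencies familiar from bispectrum inversion (Bartelt, Lohmann and Wirnitzer (1984)).

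An $n$-determined law has order at most $2n$, since one may minimize a squared weighted $L^2$ distance between the characteristic functions of $\Delta_n(\nu)$ and $\Delta_n(\mu)$. The known results on triple correlations thus yield six copies. The difficulty is to avoid this doubling, which cannot always be done: the normal law is 2-determined by Cramér's theorem, yet its order exceeds two. A general theory of energies with several arguments, on compact spaces and with the kernel given in advance, is developed by Bilyk et al. (2021).

## 2. A General Method

From now on $\mu\in\mathcal P_v$ is the prescribed law and $\nu$ is a competitor. Their characteristic functions are $\varphi$ and $f$. We write

$$U:=\{s:\varphi(s)\ne0\},\qquad F:=f/\varphi\ \text{ on }U.$$

For fixed $s\in U$, the bound $|F(s)|\le1/|\varphi(s)|$ does not depend on $\nu$.

Two observations will be used repeatedly. First, the integrand in

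$$f(s_1)\cdots f(s_n)=E\Big[\exp\Big(i\sum_j s_j\cdot X_j\Big)\Big],\qquad s_1+\dots+s_n=0, \tag{3}$$

is translation invariant. So the real part of any constant multiple of (3) equals $I_h(\nu)$ for a bounded $n$-kernel $h$. The products (3) are also exactly the values of the characteristic function of $\Delta_n(\nu)$.

Second, let $h_1,h_2,\dots$ be $n$-kernels with $I_{h_k}\ge0$ on some class of laws. Then

$$h:=\sum_k\frac{2^{-k}}{1+\|h_k\|}\,h_k \tag{4}$$

is an $n$-kernel. On that class $I_h$ is nonnegative, and it vanishes exactly where all the $I_{h_k}$ do. If the $h_k$ are bounded, using the supremum norm in (4) gives a bounded $h$.

Let $U$ be any symmetric open set containing $0$, and let $B\subset U$ be an open ball centered at $0$. Define

$$U_0:=B,\qquad U_{k+1}:=U\cap(U_k+U_k),\qquad U^*:=\bigcup_kU_k .$$

The set $U^*$ is open and symmetric, and it does not depend on the radius of $B$. It is relatively closed in $U$, because $U\cap(U^*+B)\subset U^*$. Hence $U^*=U$ if $U$ is connected.

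The same holds if $U$ is dense. To see this, let $B_r$ be the open ball of radius $r$ about $0$, and suppose that $U\cap B_r\subset U^*$ and $s\in U\cap B_{2r}$. The nonempty open set $B_r\cap(s-B_r)$ contains a point $t$ of the dense open set $U\cap(s-U)$. Then $s=t+(s-t)\in U^*$, so the radius can be doubled indefinitely.

**THEOREM 1** *Let $\mu\in\mathcal P_v$ satisfy $U^*=U$, as is the case if the zero set of $\varphi$ has empty interior. Then some 3-kernel characterizes $\mu$. If $\mu$ has compact support, the hypothesis holds, and the kernel can be chosen bounded and equal to zero on all triples of sufficiently large diameter.*

PROOF. Call $s\in\mathbb R^d$ *controlled* if there is a 3-kernel $h$ with

$$I_h(\mu)=0,\qquad I_h(\nu)\ge|f(s)-\varphi(s)|^2\quad(\nu\in\mathcal P_v).$$

We show that every $s$ is controlled. Applying (4) along a dense sequence of frequencies then gives a kernel that characterizes $\mu$.

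If $s\notin U$, the kernel $\cos(s\cdot(x-y))$ controls $s$.

Next we treat the ball $B$. For $t\in B$ put $m=m(t):=-i\nabla\varphi(t)/\varphi(t)\in\mathbb C^d$. Then

$$\varphi(t)\nabla F(t)=i\,E\big[(X-m)e^{it\cdot X}\big].$$

With the dot product extended bilinearly to $\mathbb C^d$, define

$$h_t(x,y,z):=|\varphi(t)|^{-2}\operatorname{Re}\Big\{\big[(x-z-m)\cdot(y-z-\bar m)-v\big]e^{it\cdot(x-y)}\Big\}.$$

By (1), integration over $z$ turns the square bracket into $(x-m)\cdot(y-\bar m)$. Thus $I_{h_t}(\nu)=|\nabla F(t)|^2$ on $\mathcal P_v$. For $s\in B$ we have

$$|f(s)-\varphi(s)|^2\le|F(s)-1|^2\le|s|^2\int_0^1|\nabla F(\tau s)|^2\,d\tau .$$

The right side vanishes for $\nu=\mu$. Hence the 3-kernel $|s|^2\int_0^1h_{\tau s}\,d\tau$ controls $s$.

Finally, let $s,t\in U$ be controlled and let $s+t\in U$. Put $a=F(s)$, $b=F(t)$ and $c=F(s+t)$. By (3),

$$L(\nu):=|a|^2+|b|^2+|c|^2-1-2\operatorname{Re}(ab\bar c)$$

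is the expectation of a bounded 3-kernel, and $L(\mu)=0$. The identity

$$L(\nu)=|c-ab|^2-(|a|^2-1)(|b|^2-1)$$

expresses $L$ as a square minus an error that is already controlled. Since $a$ and $b$ are bounded independently of $\nu$, there is a constant $C$ such that

$$|c-1|^2\le2|c-ab|^2+2|ab-1|^2\le2L(\nu)+C\big(|a-1|^2+|b-1|^2\big).$$

Adding large multiples of the kernels for $s$ and $t$ to the kernel of $2L$ therefore controls $s+t$. By induction, every point of $U^*=U$ is controlled.

Suppose now that $\mu$ has compact support. Then $\varphi$ is analytic, so $U$ is dense. Let $h$ be the kernel just constructed, and put

$$D:=|x-y|^2+|y-z|^2+|z-x|^2 .$$

Translation invariance gives $|h|\le C(1+D)$ for some $C$, and $I_D=6v$ on $\mathcal P_v$. So $h':=h-(C+1)D$ also characterizes $\mu$, and $h'\to-\infty$ as $D\to\infty$. Choose $M$ with $h'+M\ge0$ on $(\operatorname{supp}\mu)^3$, and let $h'':=\max(h'+M,0)$. Then $I_{h''}\ge I_{h'}+M$, with equality at $\mu$. Hence $h''$ characterizes $\mu$. It is bounded and vanishes for large $D$. ∎

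With four or more copies, the doubling described in the introduction can always be avoided.

**THEOREM 2** *For $\mu\in\mathcal P_v$ and $n\ge4$ the following are equivalent.*

*(i) $\mu$ has order at most $n$.*

*(ii) $\mu$ is $n$-determined.*

*(iii) For some bounded $n$-kernel $h$, the minimizers of $I_h$ among all laws on $\mathbb R^d$ are exactly the translates of $\mu$.*

*The implication from (i) to (ii) holds for all $n\ge2$.*

PROOF. If $n\ge2$ and $\Delta_n(\nu)=\Delta_n(\mu)$, then $E[|X-Y|^2]=2v$, so a translate of $\nu$ lies in $\mathcal P_v$. Since $I_h(\nu)$ depends only on $\Delta_n(\nu)$, (i) implies (ii). Clearly (iii) implies (i).

Assume (ii) and fix $s_1,\dots,s_n$ with sum zero. We construct a bounded $n$-kernel $h$ with $I_h(\mu)=0$ and

$$I_h(\nu)\ge\Big|\prod_jf(s_j)-\prod_j\varphi(s_j)\Big|^2\quad\text{for all laws }\nu. \tag{5}$$

If some $\varphi(s_j)$ vanishes, take $\cos(s_j\cdot(x_1-x_2))$. Otherwise put $P:=\prod_jF(s_j)$ and $r_j:=|F(s_j)|^2-1$. The $r_j$ are bounded independently of $\nu$, so every product of two or more of them is bounded in modulus by a constant times $\sum_jr_j^2$. The right side of (5) is therefore at most

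$$|P-1|^2=\prod_j(1+r_j)-2\operatorname{Re}P+1\le2-2\operatorname{Re}P+\sum_jr_j+C\sum_jr_j^2 .$$

The last expression vanishes at $\mu$. By (3), the terms $\operatorname{Re}P$, $r_j$ and $r_j^2$ are expectations of bounded kernels with $n$, two and four arguments, respectively. This proves (5).

Applying (4) along a dense sequence of tuples gives a bounded $n$-kernel whose minimizers are the $\nu$ with $\Delta_n(\nu)=\Delta_n(\mu)$. By (ii), these are the translates of $\mu$. ∎

## 3. Examples

We first prove (2). The remaining examples mark the limits of Theorems 1 and 2.

**EXAMPLE 1 (CONT.)** Put $W:=X-Y$ and $k:=e^{-|W|^2/2}$. Since $\nabla f(s)+sf(s)=E[(iX+s)e^{is\cdot X}]$, we have

$$|\nabla f(s)+sf(s)|^2=E\big[(X\cdot Y+is\cdot W+|s|^2)e^{is\cdot W}\big].$$

Integration with respect to $\gamma=N(0,I_d)$ gives

$$\int|\nabla f(s)+sf(s)|^2\,d\gamma(s)=E\big[(X\cdot Y+d-2|W|^2)k\big].$$

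Now $E[|X-Z|^2k]=E[(|X|^2+d)k]$, and by symmetry $E[|W|^2k]=2E[(|X|^2-X\cdot Y)k]$. The integral thus equals

$$E[|X-Z|^2k]-\tfrac52E[|W|^2k],$$

which proves (2). Equality means that $\nabla f+sf$ vanishes identically, that is, $f(s)=e^{-|s|^2/2}$.

**EXAMPLE 2** The kernel in (2) grows quadratically in $z$, at exactly the rate allowed in Mattner's theorem. Under any smaller rate, his obstruction persists for three copies. This holds for the normal, Laplace and logistic laws, and more generally as follows.

**THEOREM 3** *Let $\mu\in\mathcal P_v$ have support $\mathbb R^d$ and a characteristic function without zeros. Let $h$ be a symmetric $n$-kernel such that $\mu$ minimizes $I_h$ on $\mathcal P_v$.*

*(a) If $n=2$, then $h(x,y)=\alpha+\beta|x-y|^2$ for some constants $\alpha,\beta$.*

*(b) If $n=3$ and $h(x,y,z)=o(|z|^2)$ as $|z|\to\infty$ for each fixed $x,y$, then $h$ is constant.*

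*In particular, $\mu$ has order exactly three, and no bounded 3-kernel characterizes it.*

Part (a) is a routine extension of Mattner's theorem. The new assertion is (b), which requires the second variation.

PROOF. We use the weighted form of Wiener's Tauberian theorem, due to Beurling (see Reiter and Stegeman (2000)). It says that a function in $L^1(\mathbb R^m,(1+|x|)^2dx)$ whose Fourier transform has no zeros has translates spanning a dense subspace.

Let $\rho$ be a law on $\mathbb R^m$ with finite second moment and zero-free characteristic function. Applying the theorem to the density of $\rho*N(0,I_m)$ shows that, for continuous $u=O(1+|x|^2)$,

$$\int u(a+x)\,d\rho(x)=0\ \text{ for all }a\quad\Longrightarrow\quad u=0. \tag{6}$$

All signed measures below have finite absolute second moments. We write $h(\lambda_1,\dots,\lambda_n)$ for the integral of $h$ against their product. Call $\lambda$ *admissible* if $\int d\lambda=\int|x|^2d\lambda=0$. Let $\mathcal G$ be the space of bounded Borel functions with compact support. Since $1,x_1,\dots,x_d,|x|^2$ are linearly independent on the support of $\mu$, some $g_0\in\mathcal G$ satisfies

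$$\int g_0\,d\mu=0,\qquad\int xg_0\,d\mu=0,\qquad\int|x|^2g_0\,d\mu=1 .$$

*First variation.* By translation invariance, $\mu$ minimizes $I_h$ among all laws with $E[|X-E[X]|^2]=v$. Let $g\in\mathcal G$ with $g\mu$ admissible, and put $\xi:=\int xg\,d\mu$. For small $|\varepsilon|$,

$$\nu_\varepsilon:=(1+\varepsilon g+\varepsilon^2|\xi|^2g_0)\mu$$

is such a law. The polynomial $\varepsilon\mapsto I_h(\nu_\varepsilon)$ thus has a local minimum at zero. Its linear coefficient gives $\int lg\,d\mu=0$, where

$$l(x):=h(\delta_x,\mu,\dots,\mu).$$

So the functional $g\mapsto\int lg\,d\mu$ on $\mathcal G$ is a linear combination of the two functionals defining admissibility. As $l$ is continuous and $\mu$ has full support,

$$l(x)=\alpha_0+\beta|x|^2\quad(x\in\mathbb R^d).$$

If $n=2$, applying (6) to $u(x)=h(0,x)-(\alpha_0-\beta v)-\beta|x|^2$ proves (a).

In case (b), dominated convergence gives $l(x)=o(|x|^2)$, so $\beta=0$. After subtracting a constant from $h$, we may assume $l=0$.

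*Second variation.* The coefficient of $\varepsilon^2$ is now $3h(g\mu,g\mu,\mu)$, and it must be nonnegative. We claim that, more generally,

$$h(\lambda,\lambda,\mu)\ge0\quad\text{for every admissible }\lambda. \tag{7}$$

Partition $[-k,k)^d$ into cubes of side $1/k$. Each has positive $\mu$-measure. Let $T_k(x,\cdot)$ be $\mu$ conditioned on the cube containing $x$, or on the cube containing $0$ if $x\notin[-k,k)^d$. Then $\lambda_k:=\int T_k(x,\cdot)\,d\lambda(x)$ has mass zero and a $\mu$-density in $\mathcal G$.

The measure $T_k(x,\cdot)$ is carried by $\{y:|y|\le|x|+\sqrt d\}$ and tends to $\delta_x$. By dominated convergence, integrals of continuous functions of at most quadratic growth against $\lambda_k$ and $\lambda_k\otimes\lambda_k$ converge to those against $\lambda$ and $\lambda\otimes\lambda$. In particular $\eta_k:=\int|x|^2d\lambda_k\to0$. Inequality (7) is already known for the admissible measures $\lambda_k-\eta_kg_0\mu$, and it follows for $\lambda$ in the limit.

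Consequently $N(\lambda):=h(\lambda,\lambda,\mu)^{1/2}$ is a seminorm on the admissible measures.

*Distant translates.* Let $\mu_a$ be the translate of $\mu$ by $a$, and put $H(a,b):=h(\mu_a,\mu_b,\mu)$. From $l=0$ we get

$$H(a,0)=0,\qquad H(a,a)=h(\mu,\mu,\mu_{-a})=0 .$$

For $a\ne0$, the measure $\sigma_a:=(\mu_a-\mu)/|a|^2$ has mass zero and second moment one. So $\sigma_a-\sigma_b$ is admissible for $a,b\ne0$, and

$$N(\sigma_a-\sigma_b)^2=-\frac{2H(a,b)}{|a|^2|b|^2}.$$

For fixed $a$, the growth hypothesis and dominated convergence give $H(a,c)=o(|c|^2)$. Therefore

$$N(\sigma_a-\sigma_b)\le N(\sigma_a-\sigma_c)+N(\sigma_b-\sigma_c)\to0\qquad(|c|\to\infty).$$

Hence $H=0$. By translation invariance, $h(\mu_a,\mu_b,\mu_c)=0$ for all $a,b,c$. Now (6) with $\rho=\mu\otimes\mu\otimes\mu$ gives $h=0$, proving (b).

In both cases $I_h$ is constant on $\mathcal P_v$. The last assertion follows from this and Theorem 1. ∎

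The variance constraint cannot be dropped from Theorem 1 either. Suppose that a law $\mu$ of full support minimizes the expectation of a symmetric 3-kernel among all laws of finite variance. The first variation then makes $l$ constant, so $h(\mu_a,\mu,\mu)=h(\mu_a,\mu_a,\mu)=I_h(\mu)$. Every mixture $(\mu+\mu_a)/2$ is therefore a minimizer too.

**EXAMPLE 3** Among conditions on the zero set of $\varphi$, that of Theorem 1 is the weakest possible.

**THEOREM 4** *Let $U\subset\mathbb R^d$ be open and symmetric, with $0\in U$ and $U^*\ne U$. Then some centered law of finite variance has $\{\varphi\ne0\}=U$ and order greater than three.*

PROOF. The set $V:=U\setminus U^*$ is nonempty, open and symmetric, and it misses the ball $B$. By summing bump functions with rapidly decreasing coefficients, choose even nonnegative Schwartz functions $g_1,g_2$ with $\{g_1>0\}=U^*$ and $\{g_2>0\}=V$.

Let $q$ be the probability density proportional to $(1+|x|)^{-d-3}$. Let $b\ne0$ be an even nonnegative smooth function with compact support in $\frac12B$. Convolve $q*q$ with the density proportional to $|\hat b|^2$. The resulting density has finite variance and is bounded below by a positive multiple of $q$. Its characteristic function $\psi$ is nonnegative and vanishes outside $B$.

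The inverse Fourier transforms of $g_1$ and $g_2$ are real and are $O(q)$. So for small $\varepsilon>0$ the functions

$$\varphi_c:=\frac{\psi+\varepsilon g_1+c\,\varepsilon g_2}{1+\varepsilon g_1(0)},\qquad c\in\{-2,0,1,2\},$$

are the characteristic functions of four distinct symmetric laws $\mu^{(c)}$ with densities and finite variances. The $\varphi_c$ agree on $B$, so these laws lie in the same $\mathcal P_v$. Also $\{\varphi_1\ne0\}=U$, and all the $\varphi_c$ vanish off $U$.

Let $s_1,s_2,s_3\in U$ have sum zero, and let $j$ of them lie in $V$. If two lie in $U^*$, so does the third. Hence $j\in\{0,2,3\}$. With $0^0=1$, we have $\prod_i\varphi_c(s_i)=c^j\prod_i\varphi_1(s_i)$, and for these three values of $j$,

$$\tfrac34\,0^j+\tfrac3{16}\,2^j+\tfrac1{16}\,(-2)^j=1 .$$

By (3),

$$\Delta_3(\mu^{(1)})=\tfrac34\Delta_3(\mu^{(0)})+\tfrac3{16}\Delta_3(\mu^{(2)})+\tfrac1{16}\Delta_3(\mu^{(-2)}).$$

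For every 3-kernel $h$, the value $I_h(\mu^{(1)})$ is thus an average of the values at three competitors. So $h$ does not characterize $\mu^{(1)}$. ∎

This construction also shows that Theorem 2 fails for $n=3$. Note first that if $\mu,\nu\in\mathcal P_v$ have the same $\Delta_3$, then (3) gives $|f|=|\varphi|$ and $F(s+t)=F(s)F(t)$ whenever $s,t,s+t\in U$. Differentiating at $t=0$, where $\nabla F$ vanishes, we find that

$$f=0\text{ off }U,\qquad F\text{ is locally constant on }U,\qquad|F|=1. \tag{8}$$

Take $d=1$ and $U=(-1,1)\cup\{|s|>2\}$, so that $U^*=(-1,1)$. In (8), $F=1$ on $(-1,1)$. The value $c$ of $F$ on $(2,\infty)$ satisfies $c=c^2$, so it is one as well, and $\nu=\mu$. The law supplied by Theorem 4 is therefore 3-determined, although its order exceeds three. By Theorem 2 its order is four.

**EXAMPLE 4** Finally we ask which tail bounds guarantee that three copies suffice. For nondecreasing $Q:[0,\infty)\to[0,\infty)$, let $\mathcal T_Q$ be the class of centered laws on $\mathbb R^d$ with finite positive variance and

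$$P(|X|>x)=O(e^{-Q(x)})\qquad(x\to\infty).$$

**THEOREM 5** *If $\int_1^\infty Q(x)x^{-2}\,dx=\infty$, every law in $\mathcal T_Q$ has order at most three. If the integral is finite, $\mathcal T_Q$ contains symmetric laws of each of the orders $4,5,6,\dots$ and of order $\infty$.*

Thus tails of size $e^{-x/\log x}$ force order at most three, whereas tails of size $e^{-x/(\log x)^2}$ permit infinite order. The integral test comes from classical harmonic analysis, and Theorems 1 and 2 turn it into a statement about extremal problems.

PROOF. Beurling's gap theorem (Koosis (1988), Chapter VII.A) concerns a finite complex measure $\rho$ on $\mathbb R$ with

$$\int_1^\infty x^{-2}\log|\rho|((x,\infty))\,dx=-\infty .$$

It states that $\rho=0$ if the Fourier transform of $\rho$ vanishes on an interval.

Suppose that the integral of $Q(x)x^{-2}$ diverges and that $\mu\in\mathcal T_Q$. If $\varphi$ vanished on a ball, the projection of $\mu$ onto a line through $0$ and the center of that ball would contradict Beurling's theorem. So Theorem 1 applies.

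Now suppose that the integral converges. We begin with the construction of Ingham (1934). Put

$$R(x):=Q(\sqrt d\,x)+4\log(1+x),\qquad t_j:=\inf\{x\ge1:R(x)\ge j\}\quad(j\ge1).$$

For $x\ge1$, at most $R(x)$ of the $t_j$ are less than $x$, and at least $R(x)-1$ are less than or equal to $x$. The first fact gives $\sum_j1/t_j\le\int_1^\infty R(x)x^{-2}dx<\infty$. With $a_j:=3/t_j$, the second gives

$$w_1(x):=\prod_j\Big(\frac{\sin a_jx}{a_jx}\Big)^2\le e^{1-R(|x|)}\qquad(|x|\ge1).$$

The function $w_1$ is the characteristic function of a sum of independent uniform variables. That sum has support $[-a,a]$, where $a:=2\sum_ja_j$, and it has a continuous density. Splitting off one uniform summand shows that the density is positive on $(-a,a)$.

Let $w$ be the probability density proportional to $w_1(x_1)\cdots w_1(x_d)$. Its law lies in $\mathcal T_Q$. By Fourier inversion, its characteristic function $\omega$ is positive on $K:=(-a,a)^d$ and zero elsewhere.

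Let $S\subset\{3,4,\dots\}$ contain no two consecutive integers, and choose real $c_L\ne0$ with $\sum_{L\in S}|c_L|<1$. Let $\mu$ have density

$$w(x)\Big(1+\sum_{L\in S}c_L\cos(Lax_1)\Big).$$

With $e_1$ denoting the first unit vector, its Fourier transform is

$$\varphi(s)=\omega(s)+\sum_{L\in S}\frac{c_L}2\big(\omega(s-Lae_1)+\omega(s+Lae_1)\big).$$

Thus $\mu$ is a symmetric probability law in $\mathcal T_Q$, and $U$ is the disjoint union of the cubes $\ell ae_1+K$ with $\ell\in\{0\}\cup S\cup(-S)$.

Changing the sign of one coefficient $c_J$ gives a different law $\mu'$ with the same mean, variance and set $U$. Let $s_1,\dots,s_n\in U$ have sum zero, with $s_i\in\ell_iae_1+K$. Their first coordinates show that

$$|\ell_1+\dots+\ell_n|<n. \tag{9}$$

Passing from $\mu$ to $\mu'$ multiplies the product (3) by $-1$ for each $i$ with $|\ell_i|=J$. So $\Delta_n(\mu')=\Delta_n(\mu)$ whenever (9) forces the number of such $i$ to be even.

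*Finite orders.* Take $S=\{L\}$ with $L\ge3$. For $n=L$, the sum in (9) is a multiple of $L$ and hence zero. The number in question is then even, so $\mu$ is not $L$-determined and its order exceeds $L$.

On the other hand, suppose that $\nu$ is centered and $\Delta_{L+1}(\nu)=\Delta_{L+1}(\mu)$. By (8), $F$ is constant on each of the three cubes and equals one on $K$. The point $s=(L-\frac12)ae_1$ lies in $Lae_1+K$, and $s/L\in K$. By (3), $F(s)=F(s/L)^L=1$. Hence $\nu=\mu$, and Theorem 2 shows that the order is exactly $L+1$.

*Infinite order.* Take $S=\{j!:j\ge3\}$. Given $n\ge2$, let $J=(n+1)!$. Write the sum in (9) as $\sum_jN_j\,j!$, where $N_j$ is the number of $\ell_i$ equal to $j!$ minus the number equal to $-j!$. Then $\sum_j|N_j|\le n$. If the largest $j$ with $N_j\ne0$ were at least $n+1$, the sum would have modulus at least

$$j!-(n-1)(j-1)!\ \ge\ 2\,n!\ \ge\ n,$$

contrary to (9). So $N_{n+1}=0$, and the number of $i$ with $|\ell_i|=J$ is even. Thus $\mu$ is not $n$-determined for any $n$, and its order is infinite. ∎
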